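\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ub}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Xf}{\mathcal{X}_\mathrm{f}}
\newcommand{\Omegab}{\mathbf{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cvd}{\hfill $\Box$}

\title{\LARGE \bf Distributed model predictive control with coupled dynamics and constraints:\\ optimal communication bounds and stability uniform in the network size}
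\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much communication is needed for model predictive control of a network of linear systems with coupled dynamics and hard coupled constraints. From a Slater vector with margin $\gamma$, the proposed algorithm computes an exactly feasible solution with relative suboptimality $\eps$ in $O(\gamma^{-2}\eps^{-1})$ rounds of neighbor-to-neighbor communication on networks of bounded degree. For fixed $\gamma$, $O(\eps^{-1/2})$ rounds suffice on networks of subexponential growth. Lower bounds valid for arbitrary controllers show that the first estimate is optimal when $\gamma\ln(1/\eps)$ is bounded, and that the second is optimal in $\eps$. With the same number of rounds at every time step, the closed loop is robustly feasible and exponentially input-to-state stable, with constants independent of the number of subsystems. Under subexponential growth this also holds in the maximum norm.
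\end{abstract}

\section{Introduction}

In distributed Model Predictive Control (MPC), the subsystems of a large plant solve a common optimal control problem by exchanging messages. Only a limited number of exchanges fits into a sampling period. When they are over, the inputs must satisfy the coupled constraints, stabilize the plant, and be close to optimal. Without disturbances, the first two requirements can be met by shifting a feasible input sequence \cite{SMR99}. It is their combination with the third that makes communication necessary.

Doan, Keviczky, and De Schutter \cite{DKD11} proved that dual decomposition with constraint tightening gives a feasible solution and a decreasing cost after finitely many iterations. Their scheme uses a coordinator and a weak coupling condition. Its iteration count grows with the number of constraints, and depends on the state and on a Slater margin that has no guaranteed lower bound over time. Necoara and Nedelcu \cite{NN14} improved the convergence rate to $O(1/k^2)$. Their feasibility certificate involves the Euclidean norm of the whole multiplier vector, which in general grows with the network. Giselsson and Rantzer \cite{GR14} gave an online stopping test. Rubagotti et al.\ \cite{RPB14} and K\"ohler et al.\ \cite{KMA19} designed tightenings that keep the problem feasible when the solver reaches a prescribed tolerance. For decoupled dynamics, Belgioioso et al.\ \cite{Bel22} proved local input-to-state stability with a fixed number of coordinated dual iterations, and Liu et al.\ \cite{Liu25} proposed a scheme with feasible iterates. To our knowledge, these works give neither a communication bound that is uniform in the network size nor a lower bound.

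Iteration counts that do not grow with the network have been observed numerically \cite{Sto24}. Exponential decay of sensitivity explains such behavior under uniform regularity conditions, which include linear independence of the active constraints \cite{SAZ22}, and in unconstrained linear-quadratic control \cite{Shi23}. In distributed computing, local algorithms and lower bounds are known for linear programs with nonnegative coefficients \cite{KMW16,FKMS08}.

This paper treats the problem class of \cite{DKD11} with no coordinator, no weak coupling condition, and no constraint qualification other than Slater's. It has three main results.
\begin{enumerate}
\item An exactly feasible solution with relative suboptimality $\eps$ is computed in $O(\gamma^{-2}\eps^{-1})$ rounds on networks of bounded degree, where $\gamma$ is the Slater margin. For fixed $\gamma$, it is computed in $O(\eps^{-1/2})$ rounds on networks of subexponential growth, such as chains and grids (Theorem~\ref{thm_static}).
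\item One fixed number of rounds serves all time steps and gives robust feasibility and exponential input-to-state stability. Under subexponential growth, the state of each subsystem obeys a bound in terms of the largest local initial condition and the largest local disturbance, uniformly in the network size (Theorem~\ref{thm_loop}).
\item Every controller with this closed-loop accuracy needs $\Omega(\gamma^{-2}\eps^{-1+O(\gamma)})$ rounds on some network of degree four, and $\Omega(\gamma^{-1}\eps^{-1/2})$ rounds on some chain (Theorem~\ref{thm_lower}). Thus the accelerated rate $1/k^2$ can be attained uniformly on grids, but not on all sparse networks.
\end{enumerate}

Several ingredients are borrowed. Our first iteration is built on Sherman's area-convex regularizer \cite{She17}; see also \cite{CST21,JT23}. We replace the simplex by a shifted orthant, which removes the global normalization and the logarithm of the dimension. Our second iteration is the accelerated method of Chambolle and Pock \cite{CP16}. Restoring feasibility by mixing with a Slater vector is classical, and we let the mixing weight vary over the network. Tightening that grows along the horizon comes from \cite{CRZ01,RPB14}. Treating the warm start as part of the state follows \cite{PRW11}, and size-independent stability in the maximum norm is the notion studied in \cite{BK18}. The lower bounds use indistinguishability and graphs of large girth, as in \cite{KMW16,FKMS08}.

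Section~\ref{sec_problem} states the MPC problem and its tightened version, and Section~\ref{sec_alg} gives the algorithm. The three theorems are in Section~\ref{sec_prop}. Section~\ref{sec_real} shows how the Slater margin is maintained and when the constants are independent of the network size. Section~\ref{sec_concl} lists what remains open. The longer proofs are in the Appendix.

\section{Problem description}\label{sec_problem}

\subsection{MPC problem}

The plant consists of $M$ subsystems with disturbances $w^i_t$:
\begin{align}
x^i_{t+1}=\sum_{j\in\mathcal N^i}\big(A^{ij}x^j_t+B^{ij}u^j_t\big)+w^i_t,\qquad i=1,\dots,M,
\end{align}
or in aggregate form $x_{t+1}=Ax_t+Bu_t+w_t$. For a measured state $x$, the MPC problem in the predicted inputs $\ub=(u(0),\dots,u(N-1))$ is
\begin{equation}\label{eq_mpc}
\begin{aligned}
\min_{\ub}\quad&\sum_{k=0}^{N-1}\big(x(k)^TQx(k)+u(k)^TRu(k)\big)+x(N)^TPx(N)\\
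\text{s.t.}\quad&x(0)=x,\quad x(k+1)=Ax(k)+Bu(k),\quad u(k)\in\Uc\cap\Omega\quad(0\le k<N),\\
&x(k)\in\Xc\quad(1\le k<N),\qquad x(N)\in\Xf\subseteq\Xc .
\end{aligned}
\end{equation}
Here $Q,R,P$ are block-diagonal and positive definite. The sets $\Uc,\Xc,\Xf$ are bounded polytopes with the origin in their interiors, and $\Omega=\prod_i\Omega_i$ is a box. We scale the inputs so that the sides of $\Omega$ have length at most one. The stage cost at time $t$ is $\ell_t=x_t^TQx_t+u_t^TRu_t$.

\begin{assumption}\label{asm_term}
There is a block-diagonal $K$ such that $A_K=A+BK$ satisfies
\begin{align}\label{eq_term}
A_K\Xf\subseteq\Xf,\qquad K\Xf\subseteq\Uc\cap\Omega,\qquad A_K^TPA_K+Q+K^TRK\preceq P .
\end{align}
\end{assumption}

These are the usual terminal conditions \cite{May00}. The last one takes the place of the cost decrease assumed along trajectories in \cite{DKD11}. They imply that $0\in\Omega$ and that $A_K$ is Schur. Hence there is an integer $\nu\ge1$ with $A_K^\nu\Xf\subseteq\frac12\Xf$. Put $\bar N=N+\nu$, and add to \eqref{eq_mpc} the redundant constraints $x(k):=A_K^{k-N}x(N)\in\Xf$ for $N<k<\bar N$.

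Write the three polytopes as $F_uu\le\zeta\one$, $F_xx\le\zeta\one$ and $F_{\rm f}x\le\zeta\one$, with a common $\zeta\in(0,1]$. After elimination of the states, the problem at time $t$ becomes
\begin{align}\label{eq_opt}
f_t^*=\min\{f(\ub,x_t):\ \ub\in\Omegab,\ g(\ub,x_t)\le0\},\qquad g(\ub,x)=\Theta\ub+\Xi x-\zeta\one,
\end{align}
where $\Omegab=\Omega^N$. Multiplying $\zeta$ and the matrices $F$ by a common factor, we arrange that every row of $\Theta$ has $1$-norm at most one. Row $j$ of $g$ has \emph{stage} $k_j=k$ if it constrains $u(k)$ or $x(k)$, and its \emph{slack} is $-g_j$. The part of $\ub$ that belongs to subsystem $i$ is $\ub^i$.

\begin{assumption}\label{asm_slater}
For the initial state $x_0\in\Xc$, a vector $\bar\ub_0\in\Omegab$ is known such that $g(\bar\ub_0,x_0)\le-\gamma_0\one$, where $0<\gamma_0\le\zeta/2$.
\end{assumption}

\begin{remark}
Every Slater vector of \eqref{eq_mpc} has this property for some $\gamma_0$. The added rows cause no restriction, since every positive multiple of $\Xf$ is invariant under $A_K$.
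\end{remark}

\subsection{The communication graph and the local constants}

Each row $j$ of $g$ is assigned to a subsystem $o(j)$, its owner. We fix an undirected graph $\Gc$ on the subsystems such that the following quantities involve only states and inputs of $i$ and its neighbors: the dynamics of $i$, the rows owned by $i$, the gradient $\nabla_{\ub^i}f$, and block $i$ of $Kx(N)$. The complete graph always qualifies, and sparse problems admit sparse graphs (Section~\ref{sec_const}). In one \emph{round}, every subsystem sends a message to its neighbors.

Let $d$ be the distance in $\Gc$, let $\Delta\ge1$ bound the degrees, and let $b(r)$ be the largest number of subsystems in a ball of radius $r$. A family of graphs has \emph{subexponential growth} if $b\le\bar b$ for one function $\bar b$ with $r^{-1}\ln\bar b(r)\to0$.

The estimates use the following positive constants.
\begin{itemize}
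\item $\sigma I\preceq\nabla^2_{\ub}f\preceq LI$, and $\kappa=L/\sigma$.
\item $\chi$ bounds the $1$-norms of the columns of $\Theta$, so that $\|\Theta\|_2^2\le\chi$.
\item $\xi$ bounds the $1$-norms of the rows of $\Xi$ and $F_x$, and $\bar x=\max_{x\in\Xc}\|x\|_\infty$.
\item $E\ge\|\nabla_{\ub^i}f(\ub,x)\|_1$ for all $i$, all $\ub\in\Omegab$, and all $x$ with $\|x\|_\infty\le\bar x$.
\item $Q,R\succeq c_-^2I$ and $f(\ub,x)\le c_+^2\|(\ub,x)\|_2^2$. Thus $\sqrt f$ is a norm between $c_-\|\cdot\|_2$ and $c_+\|\cdot\|_2$.
\item $\bar n$ bounds the dimension of $(\ub^i,x^i)$.
\end{itemize}
We call these numbers, together with $\zeta$ and $\|\Xi\|_2$, the \emph{local constants}.

\subsection{The tightened problem}

Fix any $\gamma$ with $0<\gamma\le\gamma_0/(2\bar N)$, and define
\begin{align}\label{eq_tight}
g'_j=g_j+2\gamma k_j,\qquad {f'_t}^*=\min\{f(\ub,x_t):\ \ub\in\Omegab,\ g'(\ub,x_t)\le0\}.
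\end{align}
The tightening does not change with time and may be arbitrarily small. Since $k_j\le\bar N-1$,
\begin{align}\label{eq_init}
g'(\bar\ub_0,x_0)\le-2\gamma\one,\qquad g'(0,0)\le-(\zeta/2+2\gamma)\one .
\end{align}

\section{The proposed optimization algorithm}\label{sec_alg}

In this section a state $x$ with $\|x\|_\infty\le\bar x$ is fixed and omitted from the notation. Let $h$ be either $g(\cdot,x)$ or $g'(\cdot,x)$. We are given $\eps\in(0,1)$, $\gamma\in(0,1]$, and $\bar\ub\in\Omegab$ with $h(\bar\ub)\le-\gamma\one$. Put
\begin{align}
f^*=\min\{f(\ub):\ \ub\in\Omegab,\ h(\ub)\le0\},\qquad\Gamma=f(\bar\ub)-f^* .
\end{align}
We do not try to make every constraint violation small. Instead, we repair each violation near the place where it occurs. The iterations are designed so that their output has a cost low enough to pay for these repairs.

\subsection{The main algorithm}

For $p\ge2$, define
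\begin{align}
\rho=\frac1{1+\gamma/2},\qquad r=\Big\lceil\frac3\gamma\ln\frac2\eps\Big\rceil,\qquad S_p=\max_l\sum_i\rho^{\,p\,d(i,l)} .
\end{align}
Note that $\rho\le e^{-\gamma/3}$, so $\rho^r\le\eps/2$. Any upper bound may be used in place of $S_p$.

\medskip\hrule\medskip
\begin{algorithm}\label{alg}
\textbf{Primal-dual iterations with local repair}
\begin{enumerate}
\item Perform $\bar k$ iterations of Variant I or Variant II of Section~\ref{sec_pd}, and form the primal average $\hat\ub$.
\item Each subsystem $i$ sets
$\theta_i=\min\big\{1,\ \max\{\eps/2,\ \max_{j:\,o(j)=i}2h_j(\hat\ub)/\gamma\}\big\}$.
\item Repeat $r$ times, in parallel for all $i$:
$\theta_i\leftarrow\max\{\theta_i,\ \rho\max_{l:\,d(i,l)=1}\theta_l\}$.
\item Return $\ub^i=(1-\theta_i)\hat\ub^i+\theta_i\bar\ub^i$.
\end{enumerate}
\end{algorithm}
\hrule\medskip

Maxima over empty sets are ignored.

\subsection{First phase: primal-dual iterations}\label{sec_pd}

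We use the variable $z=\ub-\bar\ub$ in the box $Z=\Omegab-\bar\ub$, and write $f(z)$, $h(z)$ for $f(\bar\ub+z)$, $h(\bar\ub+z)$. The projection onto $Z$ is $\mathcal P_Z$. Absolute values, squares, exponentials, positive parts $[\cdot]^+$ and the product $\circ$ act entrywise. Both variants start from $z_0=0$ and $\mu_{-1}=\mu_0=0$, and we write $e_k=\mu_k-\mu_{k-1}$.

\subsubsection{Variant I (entropic)}
Let
\begin{align*}
\bar\mu=L/\chi,\qquad y_k=\mu_k+\bar\mu\one,\qquad q(z)=\tfrac12|\Theta|z^2,\qquad D_k=LI+\mathrm{diag}(|\Theta|^Ty_k).
\end{align*}
The iteration is
\begin{align}
z_{k+1}&=\mathcal P_Z\Big\{D_k^{-1}\big(D_{k-1}z_k-\nabla f(z_k)-\Theta^T(\mu_k+e_k)\big)\Big\},\label{eq_Iz}\\
\mu_{k+1}&=\Big[y_k\circ\exp\Big(\frac{h(z_{k+1})-q(z_{k+1})+q(z_k)}{12}\Big)-\bar\mu\one\Big]^+,\label{eq_Imu}
\end{align}
and $\hat\ub=\bar\ub+\bar k^{-1}\sum_{k=1}^{\bar k}z_k$.

\begin{proposition}\label{prop_I}
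Let $\psi(s)=\exp(s^+)-1-s^+$. For every $\bar k\ge1$, Variant I gives
\begin{align}\label{eq_boundI}
f(\hat\ub)+\frac{12\bar\mu}{\bar k}\sum_j\psi\Big(\frac{\bar k\,h_j(\hat\ub)}{12}-\frac18\Big)\le f^*+\frac{2\kappa}{\bar k}\,\Gamma .
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app_I}.

\subsubsection{Variant II (Euclidean)}
With $\alpha_k=k+4\kappa$, the iteration is
\begin{align}
z_{k+1}&=\mathcal P_Z\Big\{z_k-\frac2{\sigma\alpha_{k+1}}\Big(\nabla f(z_k)+\Theta^T\big(\mu_k+\tfrac{\alpha_{k-1}}{\alpha_k}e_k\big)\Big)\Big\},\label{eq_IIz}\\
\mu_{k+1}&=\Big[\mu_k+\frac{\sigma\alpha_k}{4\chi}h(z_{k+1})\Big]^+,\label{eq_IImu}
\end{align}
and $\hat\ub=\bar\ub+\sum_{k=0}^{\bar k-1}\alpha_kz_{k+1}\big/\sum_{k=0}^{\bar k-1}\alpha_k$.

\begin{proposition}\label{prop_II}
For every $\bar k\ge1$, Variant II gives
\begin{align}\label{eq_boundII}
f(\hat\ub)+\frac{\sigma\bar k^2}{16\chi}\big\|[h(\hat\ub)]^+\big\|_2^2\le f^*+\frac{16\kappa^2}{\bar k^2}\,\Gamma .
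\end{align}
\end{proposition}

This is a form of the accelerated estimate of \cite{CP16}. Appendix~\ref{app_II} proves it for our step sizes.

\subsubsection{Determining $\bar k$}
For Variant I, with any $p\ge2$, we take
\begin{align}\label{eq_kI}
\bar k=\Big\lceil\frac1\eps\max\Big\{4\kappa,\ \frac{96p}\gamma,\ \frac{96}\gamma\ln\frac{4E\chi S_p}{L\gamma}\Big\}\Big\rceil .
\end{align}
For Variant II, we take $p=2$ and
\begin{align}\label{eq_kII}
\bar k=\Big\lceil\frac1{\sqrt\eps}\max\Big\{6\kappa,\ \frac{16}\gamma\sqrt{\frac{E\chi S_2}\sigma}\Big\}\Big\rceil .
\end{align}
Neither number depends on the state, on $\Gamma$, or on the optimal multipliers.

\subsection{Second phase: local repair}

For any $\hat\ub\in\Omegab$ and $\theta\in[0,1]^M$, let $\ub_\theta\in\Omegab$ have blocks $(1-\theta_i)\hat\ub^i+\theta_i\bar\ub^i$. We have $\|\bar\ub-\hat\ub\|_\infty\le1$. Row $j$ of $\Theta$ has $1$-norm at most one and involves only $o=o(j)$ and its neighbors. Therefore
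\begin{align}\label{eq_blend}
h_j(\ub_\theta)\le(1-\theta_o)h_j(\hat\ub)+\theta_oh_j(\bar\ub)+\max_{i:\,d(i,o)\le1}|\theta_i-\theta_o| .
\end{align}
The definition of $E$ also gives
\begin{align}\label{eq_blendf}
|f(\ub_\theta)-f(\ub_{\theta'})|\le E\|\theta-\theta'\|_1 .
\end{align}

\begin{lemma}\label{lem_repair}
Let $\delta=\eps/2$ and $\tau_j=4[h_j(\hat\ub)]^+/(\gamma\eps)$. The output of Algorithm~\ref{alg} satisfies $\ub\in\Omegab$, $h(\ub)\le0$, and
\begin{align}\label{eq_repair}
f(\ub)\le(1-\delta)f(\hat\ub)+\delta f(\bar\ub)+\delta ES_p\sum_{j:\,\tau_j>1}\tau_j^p .
\end{align}
\end{lemma}

\textbf{Proof:} Let $\theta^0_l\in[\delta,1]$ be the values set in step 2. Step 3 produces the maximum of $\rho^{d(i,l)}\theta^0_l$ over all $l$ with $d(i,l)\le r$. Since $\rho^r\le\delta\le\theta_i^0$, this equals the maximum over all $l$. Hence a neighbor $i$ of $o$ satisfies $\rho\theta_o\le\theta_i\le\theta_o/\rho$, and so $|\theta_i-\theta_o|\le\gamma\theta_o/2$. By \eqref{eq_blend},
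\begin{align*}
h_j(\ub)\le(1-\theta_o)[h_j(\hat\ub)]^+-\gamma\theta_o/2 .
\end{align*}
The right-hand side is nonpositive, because $\theta_o=1$ or $\theta_o\ge2[h_j(\hat\ub)]^+/\gamma$.

If $\theta_i>\delta$, then $\theta_i\le\delta\rho^{d(i,o(j))}\tau_j$ for some row $j$. In that case $\rho^{d(i,o(j))}\tau_j>1$, so $\tau_j>1$ and $\theta_i-\delta\le\delta(\rho^{d(i,o(j))}\tau_j)^p$. Summing over $i$ gives $\|\theta-\delta\one\|_1\le\delta S_p\sum_{\tau_j>1}\tau_j^p$. Now apply \eqref{eq_blendf} with $\theta'=\delta\one$, and use the convexity of $f$.\cvd

\section{Properties of the algorithm}\label{sec_prop}

\subsection{Distributed implementation}

One round distributes $x$ and $\bar\ub$. Each iteration takes one round for $z_{k+1}$ and one for $\mu_{k+1}$. Step 3 takes $r$ rounds. A last round distributes the result, so that the next Slater vector can be formed. The total is
\begin{align}
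\bar r=2\bar k+r+2 .
\end{align}
A message contains only the variables of its sender. All updates are explicit, and all parameters are fixed offline.

\subsection{Feasible and near-optimal primal solution}

\begin{theorem}\label{thm_static}
Let $\bar\ub\in\Omegab$ satisfy $h(\bar\ub)\le-\gamma\one$. With either variant, Algorithm~\ref{alg} returns $\ub\in\Omegab$ such that
\begin{align}\label{eq_main}
h(\ub)\le0,\qquad f(\ub)-f^*\le\eps\big(f(\bar\ub)-f^*\big).
\end{align}
The number of rounds is bounded as follows, with implied constants that depend only on $\kappa$ and $E\chi/\sigma$.
\begin{enumerate}
\item[(a)] Variant I with $p=3\gamma^{-1}\ln(2\Delta)$ has $\bar r=O\big(\gamma^{-2}\eps^{-1}\ln(2\Delta)\big)$.
\item[(b)] Variant II has $\bar r=O\big(\sqrt{S_2}\,\gamma^{-1}\eps^{-1/2}\big)$. Under subexponential growth, $S_2$ is bounded in terms of $\gamma$ and $\bar b$ only.
\end{enumerate}
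\end{theorem}

\textbf{Proof:} Feasibility is part of Lemma~\ref{lem_repair}. We claim that
\begin{align}\label{eq_claim}
f(\hat\ub)+\eps ES_p\sum_{j:\,\tau_j>1}\tau_j^p\le f^*+\frac\eps2\Gamma .
\end{align}
The coefficients of $\Gamma$ in \eqref{eq_boundI} and \eqref{eq_boundII} are at most $\eps/2$ by the choice of $\bar k$. It remains to compare the penalty terms.

For Variant II, \eqref{eq_kII} gives
\begin{align*}
\frac{\sigma\bar k^2}{16\chi}\big([h_j(\hat\ub)]^+\big)^2=\frac{\sigma\bar k^2\gamma^2\eps^2}{256\chi}\tau_j^2\ge\eps ES_2\tau_j^2 .
\end{align*}
For Variant I, put $\Lambda=\bar k\gamma\eps/48$. By \eqref{eq_kI}, $\Lambda\ge2p\ge4$ and $e^{\Lambda/2}\ge4ES_p/(\bar\mu\gamma)$. For $s\ge4$ we have $\psi(s-\frac18)\ge se^{s/2}$, because $e^{-1/8}>0.88$, $s+1\le0.1e^s$, and $se^{s/2}\le0.55e^s$. If $\tau_j>1$, term $j$ of the penalty in \eqref{eq_boundI} is therefore
\begin{align*}
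\frac{\bar\mu\gamma\eps}{4\Lambda}\,\psi\Big(\Lambda\tau_j-\frac18\Big)\ge\frac{\bar\mu\gamma\eps}4\,e^{\Lambda/2}e^{p(\tau_j-1)}\ge\eps ES_p\tau_j^p .
\end{align*}
The other terms are nonnegative, which proves \eqref{eq_claim}.

Since $\delta=\eps/2\le(1-\delta)\eps$, the inequalities \eqref{eq_repair} and \eqref{eq_claim} yield
\begin{align*}
f(\ub)\le(1-\delta)(f^*+\delta\Gamma)+\delta(f^*+\Gamma)\le f^*+\eps\Gamma .
\end{align*}
In case (a), $\rho^p\le1/(2\Delta)$, so $S_p\le\sum_{l\ge0}\Delta^l(2\Delta)^{-l}=2$. In case (b), $S_2\le\sum_{l\ge0}\bar b(l)e^{-2\gamma l/3}<\infty$. The bounds on $\bar r$ now follow from \eqref{eq_kI} and \eqref{eq_kII}.\cvd

\begin{remark}
In the notation of \cite{DKD11}, the outer loop of that paper takes at least $3{L'_t}^2f(\bar\ub_t,x_t)/(\Delta_tc_t\gamma_t)$ iterations, where $\Delta_t=\ell_{t-1}$. With $m$ coupled constraints one has $L'_t\ge\sqrt m\,(c_t+\gamma_t)$. This count is thus at least $12m\,f(\bar\ub_t,x_t)/\ell_{t-1}$, and each outer iteration contains a Jacobi loop.
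\end{remark}

\subsection{Closed-loop stability}

At time $t$, the controller runs Algorithm~\ref{alg} with $h=g'(\cdot,x_t)$, Slater vector $\bar\ub_t$, and the margin $\gamma$ of \eqref{eq_tight}. It applies the first input $u_t$ of the result $\ub_t=(u(0),\dots,u(N-1))$, and stores the shifted sequence
\begin{align}\label{eq_shift}
\bar\ub_{t+1}=\big(u(1),\dots,u(N-1),Kx(N)\big).
\end{align}
The state of the closed loop is $\omega_t=(\bar\ub_t,x_t)$. We call a pair $(\bar\ub,x)$ \emph{admissible} if $\bar\ub\in\Omegab$, $\|x\|_\infty\le\bar x$, and $g'(\bar\ub,x)\le-\gamma\one$.

The usual compactness argument bounds the optimal cost by a quadratic function, but with a constant that may grow with $M$. The next lemma avoids this.

\begin{lemma}\label{lem_quad}
If $\omega_t$ is admissible, then ${f'_t}^*\le C_f\|x_t\|_2^2$, where $C_f=c_+^2+4E\,b(1/\gamma)\|\Xi\|_2^2/\zeta^2$.
\end{lemma}

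\textbf{Proof:} Let $\mathcal B$ be the set of subsystems that own a row with $g'_j(0,x_t)>-\gamma$. By \eqref{eq_init}, such a row has $(\Xi x_t)_j>\zeta/2$. Hence $|\mathcal B|\le4\|\Xi x_t\|_2^2/\zeta^2$.

Take $\hat\ub=0$ and $\theta_i=[1-\gamma\,d(i,\mathcal B)]^+$, with $\theta=0$ if $\mathcal B$ is empty. In \eqref{eq_blend}, the first two terms sum to at most $-\gamma$, since $\theta_o=1$ for $o\in\mathcal B$. The last term is at most $\gamma$. So $\ub_\theta$ is feasible for \eqref{eq_tight}. By \eqref{eq_blendf}, its cost is at most $f(0,x_t)+E\,b(1/\gamma)|\mathcal B|$.\cvd

\begin{theorem}\label{thm_loop}
Suppose that Assumptions~\ref{asm_term} and~\ref{asm_slater} hold and that $\|w_t\|_\infty\le\gamma/\xi$ for all $t$. Define
\begin{align*}
\lambda=\max\{\eps,\ 1-c_-^2/C_f\}^{1/2}<1,\qquad r_0=\lceil(1+\xi\bar x)/\gamma\rceil .
\end{align*}
With the same number $\bar r$ of rounds at every time step, the following hold for all $t\ge0$.
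\begin{enumerate}
\item[(a)] $x_t\in\Xc$, the sequence $\ub_t$ is feasible for \eqref{eq_tight} and \eqref{eq_opt}, and
\begin{align}\label{eq_gap}
f(\ub_t,x_t)-{f'_t}^*\le\eps\big(f(\bar\ub_t,x_t)-{f'_t}^*\big).
\end{align}
\item[(b)] If $w\equiv0$, then $f(\ub_{t+1},x_{t+1})\le f(\ub_t,x_t)-\ell_t$, and
\begin{align}\label{eq_perf}
\sum_{l=0}^\infty\ell_l\le f_0^*+\Big(\eps+\frac{2\bar N\gamma}{\gamma_0}\Big)\big(f(\bar\ub_0,x_0)-f_0^*\big).
\end{align}
\item[(c)] In the Euclidean norm,
\begin{align}\label{eq_iss2}
\|\omega_t\|_2\le\frac{c_+}{c_-}\Big(\lambda^t\|\omega_0\|_2+\sum_{l=0}^{t-1}\lambda^l\|w_{t-1-l}\|_2\Big).
\end{align}
\item[(d)] In the maximum norm,
\begin{align}\label{eq_issinf}
\|\omega_t\|_\infty\le\frac{c_+\sqrt{\bar n}}{c_-}\Big(\lambda^t\sqrt{b(\bar rt+r_0)}\,\|\omega_0\|_\infty+\sum_{l=0}^{t-1}\lambda^l\sqrt{b(\bar rl)}\,\|w_{t-1-l}\|_\infty\Big).
\end{align}
Under subexponential growth there are consequently $C>0$ and $\bar\lambda<1$, depending only on $\gamma$, $\eps$, $\bar r$, $\bar b$ and the local constants, such that
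\begin{align}\label{eq_siss}
\max_i\|x^i_t\|_\infty\le\|\omega_t\|_\infty\le C\Big(\bar\lambda^t\|\omega_0\|_\infty+\sup_l\|w_l\|_\infty\Big).
\end{align}
\end{enumerate}
\end{theorem}

\textbf{Proof:} The pair $\omega_0$ is admissible by \eqref{eq_init}. Apart from the assumed inclusion $x_0\in\Xc$, the proofs of (a) and (c) use nothing else about $\omega_0$.

(a) Let $\omega_t$ be admissible. Theorem~\ref{thm_static} gives feasibility and \eqref{eq_gap}. In particular, the rows of $g$ of stage $k$ have slack at least $2\gamma k$ at $(\ub_t,x_t)$. Put $x^+=Ax_t+Bu_t$. Since $\zeta/2\ge2\gamma\bar N$, Lemma~\ref{lem_shift} below gives
\begin{align}\label{eq_next}
\bar\ub_{t+1}\in\Omegab,\quad g'(\bar\ub_{t+1},x^+)\le-2\gamma\one,\quad F_xx^+\le(\zeta-2\gamma)\one,\quad f(\bar\ub_{t+1},x^+)\le f(\ub_t,x_t)-\ell_t .
\end{align}
Adding $w_t$ to $x^+$ changes each row of $g'$ and of $F_xx$ by at most $\gamma$. So $x_{t+1}\in\Xc$ and $\omega_{t+1}$ is admissible, and (a) follows by induction.

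(b) By \eqref{eq_gap}, $f(\ub_{t+1},x_{t+1})\le f(\omega_{t+1})$. The decrease follows from \eqref{eq_next}, and summation gives $\sum_l\ell_l\le f(\ub_0,x_0)$. Mix the optimizer of \eqref{eq_opt} at $t=0$ with $\bar\ub_0$, giving the latter the weight $2\bar N\gamma/\gamma_0$. The mixture is feasible for \eqref{eq_tight}. Hence
\begin{align*}
0\le{f'_0}^*-f_0^*\le(2\bar N\gamma/\gamma_0)\big(f(\omega_0)-f_0^*\big),
\end{align*}
and \eqref{eq_perf} follows from \eqref{eq_gap}.

(c) Lemma~\ref{lem_quad} gives $\ell_t\ge c_-^2\|x_t\|_2^2\ge(c_-^2/C_f){f'_t}^*$. Using \eqref{eq_gap}, \eqref{eq_next} and $0\le{f'_t}^*\le f(\omega_t)$, we obtain
\begin{align*}
f(\bar\ub_{t+1},x^+)\le\eps f(\omega_t)+\big(1-\eps-c_-^2/C_f\big){f'_t}^*\le\lambda^2f(\omega_t).
\end{align*}
The triangle inequality for $\sqrt f$ gives $\sqrt{f(\omega_{t+1})}\le\lambda\sqrt{f(\omega_t)}+c_+\|w_t\|_2$. Iterating this proves \eqref{eq_iss2}.

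(d) Block $i$ of $\omega_{t+1}$ is a fixed function of $w^i_t$ and of the blocks of $\omega_t$ within distance $\bar r$ of $i$. Fix $i$ and $t$. Then $\omega^i_t$ depends only on $\omega_0$ within distance $\bar rt$ of $i$, and on $w_{t-1-l}$ within distance $\bar rl$ of $i$, for $0\le l<t$.

Set all other disturbance entries to zero. Replace $\omega_0$ by the pair $\tilde\omega_0$ with blocks $\theta_l\omega^l_0$, where
\begin{align*}
\theta_l=\min\big\{1,\ [1-(d(i,l)-\bar rt)/r_0]^+\big\}.
\end{align*}
These changes leave $\omega^i_t$ unchanged. The weights of neighbors differ by at most $1/r_0$, and $\|\bar\ub_0\|_\infty\le1$. For a row $j$ with owner $o$, \eqref{eq_init} therefore gives
\begin{align*}
g'_j(\tilde\omega_0)\le\theta_og'_j(\omega_0)+(1-\theta_o)g'_j(0,0)+(1+\xi\bar x)/r_0\le-\gamma .
\end{align*}
Since $0\in\Omegab$, the pair $\tilde\omega_0$ is admissible, and \eqref{eq_iss2} applies to the modified trajectory. Its initial condition has at most $\bar n\,b(\bar rt+r_0)$ nonzero entries. Its disturbance at time $t-1-l$ has at most $\bar n\,b(\bar rl)$. This proves \eqref{eq_issinf}.

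For \eqref{eq_siss}, use $\bar b$ in place of $b$ throughout, and take any $\bar\lambda\in(\lambda,1)$. Then $(\lambda/\bar\lambda)^t\,\bar b(\bar rt+r_0)^{1/2}$ is bounded, and $\sum_l\lambda^l\,\bar b(\bar rl)^{1/2}$ converges.\cvd

\begin{remark}
When all subsystems are disturbed, \eqref{eq_iss2} alone would allow a single state to be $\sqrt M$ times larger than the local disturbances. Estimate \eqref{eq_siss} excludes such amplification, also while constraints are active. Its proof relies on $\bar r$ being independent of both $t$ and $M$.
\end{remark}

\subsection{Optimality of the number of rounds}

We now compare Theorem~\ref{thm_static} with arbitrary controllers. They need not be based on MPC, may know the whole model, and may use unlimited computation and message lengths.

\begin{definition}
A controller \emph{uses $k$ rounds} if its first input $u^i_0$ depends on $(\bar\ub_0,x_0)$ only through the blocks within distance $k$ of $i$. It is \emph{$(\gamma,\eps)$-accurate} if, for all $x_0\in\Xc$ and $\bar\ub_0\in\Omegab$ with $g(\bar\ub_0,x_0)\le-\gamma\one$, the undisturbed closed loop satisfies $x_t\in\Xc$ and $u_t\in\Uc\cap\Omega$ for all $t$, and
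\begin{align*}
\sum_{t=0}^\infty\ell_t\le f_0^*+\eps\big(f(\bar\ub_0,x_0)-f_0^*\big).
\end{align*}
\end{definition}

Such a controller exists with $\bar r$ rounds: run Algorithm~\ref{alg} with $h=g(\cdot,x_0)$, and continue with the shifts \eqref{eq_shift}. By Lemma~\ref{lem_shift}, the constraints hold and the total cost is at most $f(\ub_0,x_0)$.

\begin{theorem}\label{thm_lower}
Let $0<\gamma\le2^{-9}$ and $0<\eps\le2^{-24}$. There are two problems of the form \eqref{eq_mpc} that satisfy Assumption~\ref{asm_term} with $N=\nu=1$, $\sigma=2$, $L=4$, $\chi=2$, $E=6$, and have the following properties.
\begin{enumerate}
\item[(a)] In the first, $\Delta=4$, and every $(\gamma,\eps)$-accurate controller needs more than $2^{-24}\gamma^{-2}\eps^{-1+192\gamma}$ rounds.
\item[(b)] In the second, $b(l)\le4l+2$ for all $l$, and every $(\gamma,\eps)$-accurate controller needs more than $2^{-10}\gamma^{-1}\eps^{-1/2}$ rounds.
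\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app_lower}.

\begin{remark}
Part (a) matches Theorem~\ref{thm_static}(a) in both parameters, up to a constant factor, when $\gamma\ln(1/\eps)$ is bounded. It also excludes every bound $C(\gamma)\eps^{-s}$ with a fixed $s<1$ on graphs of bounded degree. Part (b) matches the exponent of $\eps$ in Theorem~\ref{thm_static}(b). In particular, strong convexity and Slater's condition do not give a linear rate that is uniform in $M$, even on a chain.
\end{remark}

\section{Realization of the assumptions}\label{sec_real}

\subsection{Updating the Slater vector}

\begin{lemma}\label{lem_shift}
Let Assumption~\ref{asm_term} hold, and let $\ub_t\in\Omegab$. Suppose that at $(\ub_t,x_t)$ the rows of $g$ of stage $k$ have slack at least $c_k\in[0,\zeta)$, for $0\le k<\bar N$. Put $x^+=Ax_t+Bu_t$ and define $\bar\ub_{t+1}$ by \eqref{eq_shift}. Then at $(\bar\ub_{t+1},x^+)$ the rows of stage $k<\bar N-1$ have slack at least $c_{k+1}$, and those of stage $\bar N-1$ have slack at least $\zeta/2$. Moreover,
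\begin{align*}
\bar\ub_{t+1}\in\Omegab,\qquad F_xx^+\le(\zeta-c_1)\one,\qquad f(\bar\ub_{t+1},x^+)\le f(\ub_t,x_t)-\ell_t .
\end{align*}
\end{lemma}

\textbf{Proof:} The new prediction is the old one advanced by one step. For $k\notin\{N-1,\bar N-1\}$, each new row of stage $k$ thus equals an old row of stage $k+1$.

The new rows of stage $N-1$ concern the old $x(N)$ and $Kx(N)$. With $s=1-c_N/\zeta$ we have $x(N)\in s\Xf\subseteq s\Xc$. By \eqref{eq_term}, $Kx(N)\in s\,\Uc$ and $Kx(N)\in\Omega$. So these rows have slack at least $c_N$, and $\bar\ub_{t+1}\in\Omegab$. The new rows of stage $\bar N-1$ concern $A_K^\nu x(N)\in\frac12\Xf$.

The bound on $F_xx^+$ is an old constraint of stage one if $N>1$, and follows from $x(N)\in s\Xc$ if $N=1$. Finally, the cost changes by $-\ell_t+x(N)^T(A_K^TPA_K+Q+K^TRK-P)x(N)\le-\ell_t$.\cvd

\begin{remark}
Without disturbances, the tightening can be dropped at the price of more rounds. Run Algorithm~\ref{alg} with $h=g(\cdot,x_t)$, accuracy $\eps/2$, and margin $\gamma_0(\eps/2)^{\bar N-1}$. From its output $\ub$, form $\ub_t=(1-\eps/2)\ub+(\eps/2)\bar\ub_t$. If $\bar\ub_t$ has slack at least $\gamma_0(\eps/2)^{\bar N-1-k}$ at each stage $k$, then $\ub_t$ has slack at least $\gamma_0(\eps/2)^{\bar N-k}$. Lemma~\ref{lem_shift} restores the former bound at time $t+1$. Hence \eqref{eq_gap} holds for all $t$ with $f_t^*$ in place of ${f'_t}^*$, and the margin is still independent of $t$ and $M$.
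\end{remark}

\subsection{Bounding the local constants}\label{sec_const}

Theorems~\ref{thm_static} and~\ref{thm_loop} hold for every problem of Section~\ref{sec_problem}. Their bounds are uniform in $M$ for any family of problems with the following properties.
\begin{itemize}
\item The physical interaction graph has bounded degree.
\item The subsystem dimensions, the numbers $N$, $\nu$, $\bar x$, $1/\gamma_0$, $1/c_-$, and the entries of $A,B,K,Q,R,P$ are bounded.
\item Written with right-hand side one, each inequality of $\Uc,\Xc,\Xf$ has bounded coefficients and involves only one subsystem and its physical neighbors. Each subsystem occurs in a bounded number of them.
\end{itemize}

Indeed, a prediction over $k$ steps involves only subsystems within physical distance $k$. We can therefore let $\Gc$ join all pairs at physical distance at most $2\bar N$, so that a round takes at most $2\bar N$ physical hops. This graph has bounded degree, and it has subexponential growth if the physical graph does. The matrices $\Theta/\zeta$ and $\Xi/\zeta$ and the Hessian of $f$ have bounded entries, with a bounded number of nonzeros in each row and column. Hence $\zeta$ can be chosen independently of $M$, and so can the other local constants, with $\sigma=2c_-^2$. The couplings need not be small.

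\section{Conclusions}\label{sec_concl}

Exact feasibility, near-optimality and robust exponential stability can be obtained with a communication budget that is fixed offline and does not grow with the network. For small margins, the budget required on a general sparse network is of order $\gamma^{-2}\eps^{-1}$. For a fixed margin and subexponential growth, it is of order $\eps^{-1/2}$.

We have not determined the exact exponent of $\eps$ for a fixed margin on graphs of exponential growth, nor the exact dependence on $\gamma$ under subexponential growth. The uniform maximum-norm estimate is proved only in the latter case. The numerical constants have not been optimized, and the guaranteed rate $\lambda$ is close to one when $b(1/\gamma)$ is large. As in \cite{DKD11}, the first Slater vector has to be supplied.

\section{Appendix}

In the first two subsections, $z^*$ is the constrained minimizer and $\mu\ge0$ is arbitrary. We write
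\begin{align*}
d_k=z_{k+1}-z_k,\qquad\Ec_k=f(z_k)-f^*+\mu^Th(z_k).
\end{align*}
We use three facts:
\begin{align}
&\|z^*\|_2^2\le2\Gamma/\sigma,\label{eq_f1}\\
&\mu_{k+1}^Th(z_{k+1})\le\mu_{k+1}^T\Theta(z_{k+1}-z^*),\label{eq_f2}\\
&f(z_{k+1})-f^*\le\nabla f(z_k)^T(z_{k+1}-z^*)+\tfrac L2\|d_k\|_2^2-\tfrac\sigma2\|z^*-z_k\|_2^2 .\label{eq_f3}
\end{align}
The first holds by strong convexity, since $z=0$ is feasible. The second follows from $h(z^*)\le0$, and the third from the bounds on the Hessian.

\subsection{Proof of the estimate for Variant I (Proposition~\ref{prop_I})}\label{app_I}

For positive vectors, let $\KL(y',y)=\sum_j\big(y'_j\ln(y'_j/y_j)-y'_j+y_j\big)$. Taylor's formula gives, term by term,
\begin{align}\label{eq_kl}
\KL(y',y)\ge\sum_j\frac{(y'_j-y_j)^2}{2\max\{y'_j,y_j\}} .
\end{align}
With $\|z\|_D^2=z^TDz$, put
\begin{align*}
q_k=q(z_k),\quad q^*=q(z^*),\quad\Pi_k=\tfrac12\|z^*-z_k\|^2_{D_{k-1}},\quad W_k=\KL(\mu+\bar\mu\one,y_k),\quad J_k=\KL(y_k,y_{k-1}).
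\end{align*}
Note that $\frac12\|z\|_{D_k}^2=\frac L2\|z\|_2^2+y_k^Tq(z)$. The box $Z$ contains $0$ and has sides at most one, and the rows of $\Theta$ have $1$-norm at most one. For $z,z'\in Z$ and $\eta=|\Theta||z-z'|$ we therefore have
\begin{align}\label{eq_q}
0\le q(z)\le\tfrac12\one,\qquad|q(z)-q(z')|\le\eta\le\one,\qquad\eta^2\le2q(z-z'),
\end{align}
the last by the Cauchy--Schwarz inequality. Also $h(z)\le\one$ on $Z$. Hence \eqref{eq_Imu} gives
\begin{align}\label{eq_growth}
y_{k+1}\le e^{1/8}y_k\qquad(k\ge-1).
\end{align}

\emph{Primal step.} The point \eqref{eq_Iz} minimizes over $Z$ the function
\begin{align*}
\big(\nabla f(z_k)+\Theta^T(\mu_k+e_k)\big)^Tz+e_k^Tq(z)+\tfrac12\|z-z_k\|^2_{D_{k-1}},
\end{align*}
whose Hessian is the positive diagonal matrix $D_k$. Its value at $z^*$ thus exceeds its minimum by at least $\Pi_{k+1}$. With \eqref{eq_f3}, this gives
\begin{align}\label{eq_P}
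f(z_{k+1})-f^*\le\Pi_k-\Pi_{k+1}-y_{k-1}^Tq(d_k)-(\mu_k+e_k)^T\Theta(z_{k+1}-z^*)-e_k^T(q_{k+1}-q^*).
\end{align}

\emph{Dual step.} The vector $y_{k+1}$ maximizes $(h(z_{k+1})-q_{k+1}+q_k)^Ty-12\,\KL(y,y_k)$ over $y\ge\bar\mu\one$. We combine its optimality condition with the identity
\begin{align*}
(\mu-\mu_{k+1})^T(\ln y_{k+1}-\ln y_k)=W_k-W_{k+1}-J_{k+1}
\end{align*}
and with \eqref{eq_f2}. The result is
\begin{align}\label{eq_D}
\mu^Th(z_{k+1})\le\mu_{k+1}^T\Theta(z_{k+1}-z^*)+(\mu-\mu_{k+1})^T(q_{k+1}-q_k)+12(W_k-W_{k+1}-J_{k+1}).
\end{align}

\emph{Summation.} Define
\begin{align*}
T_k=e_k^T\Theta(z_k-z^*)+(\mu-\mu_{k-1})^T(q_k-q^*),\qquad V_k=\Pi_k+12W_k-T_k .
\end{align*}
Then
\begin{align*}
T_{k+1}-T_k=(e_{k+1}-e_k)^T\Theta(z_{k+1}-z^*)+e_k^T\Theta d_k-e_k^T(q_{k+1}-q^*)+(\mu-\mu_{k-1})^T(q_{k+1}-q_k).
\end{align*}
Adding \eqref{eq_P} and \eqref{eq_D} therefore gives $\Ec_{k+1}\le V_k-V_{k+1}-12J_{k+1}+R_k$, where
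\begin{align*}
R_k=-e_k^T\Theta d_k-(e_k+e_{k+1})^T(q_{k+1}-q_k)-y_{k-1}^Tq(d_k).
\end{align*}
Apply \eqref{eq_q} with $\eta=|\Theta||d_k|$, maximize over $\eta$, and use $(2s+s')^2\le6s^2+3s'^2$:
\begin{align*}
R_k\le(2|e_k|+|e_{k+1}|)^T\eta-\tfrac12y_{k-1}^T\eta^2\le\sum_j\frac{6e_{k,j}^2+3e_{k+1,j}^2}{2y_{k-1,j}}\le7J_k+4J_{k+1}.
\end{align*}
The last step uses \eqref{eq_kl}, \eqref{eq_growth}, $6e^{1/8}<7$ and $3e^{1/4}<4$. Since $J_0=0$, we obtain
\begin{align}\label{eq_sum}
\sum_{k=1}^{\bar k}\Ec_k\le V_0-V_{\bar k}-8J_{\bar k}.
\end{align}

\emph{End terms.} We have $D_{-1}\preceq2LI$ and $T_0=-\mu^Tq^*$. By \eqref{eq_f1} and \eqref{eq_q},
\begin{align*}
V_0\le2\kappa\Gamma+12W_0+\tfrac12\|\mu\|_1 .
\end{align*}
For $k=\bar k$, take $\eta=|\Theta||z_k-z^*|$. Since $|\mu-\mu_{k-1}|\le|e_k|+\mu+[\mu_k-\mu]^+$, the same estimates as for $R_k$ give
\begin{align*}
T_k-\Pi_k\le\|\mu\|_1+\big(2|e_k|+[\mu_k-\mu]^+\big)^T\eta-\tfrac12y_{k-1}^T\eta^2\le\|\mu\|_1+7J_k+4W_k .
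\end{align*}
Here \eqref{eq_kl} is applied to $W_k$ only on the rows with $\mu_{k,j}>\mu_j$, where the maximum in the denominator is $y_{k,j}$. Hence $-V_{\bar k}-8J_{\bar k}\le\|\mu\|_1$. By \eqref{eq_sum} and convexity,
\begin{align*}
\bar k\big(f(\hat\ub)-f^*+\mu^Th(\hat\ub)\big)\le2\kappa\Gamma+\tfrac32\|\mu\|_1+12\,\KL(\mu+\bar\mu\one,\bar\mu\one).
\end{align*}
Choosing $\mu_j=\bar\mu(\exp(s_j^+)-1)$ with $s_j=\bar kh_j(\hat\ub)/12-1/8$ gives \eqref{eq_boundI}.\cvd

\subsection{Proof of the estimate for Variant II (Proposition~\ref{prop_II})}\label{app_II}

Now let
\begin{align*}
\Pi_k&=\tfrac\sigma4\alpha_{k-1}\alpha_k\|z^*-z_k\|_2^2,&W_k&=\tfrac{2\chi}\sigma\|\mu-\mu_k\|_2^2,\\
T_k&=\alpha_{k-1}e_k^T\Theta(z_k-z^*),&J_k&=\tfrac{2\chi}\sigma\|e_k\|_2^2 .
\end{align*}
We combine the projection inequality for \eqref{eq_IIz} with \eqref{eq_f3}, using $\alpha_{k+1}-2=\alpha_{k-1}$ and $L\le\sigma\alpha_k/4$. This gives
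\begin{align*}
\alpha_k\big(f(z_{k+1})-f^*\big)\le\Pi_k-\Pi_{k+1}-\tfrac\sigma8\alpha_k^2\|d_k\|_2^2-(\alpha_k\mu_k+\alpha_{k-1}e_k)^T\Theta(z_{k+1}-z^*).
\end{align*}
The projection inequality for \eqref{eq_IImu}, with \eqref{eq_f2}, gives
\begin{align*}
\alpha_k\mu^Th(z_{k+1})\le\alpha_k\mu_{k+1}^T\Theta(z_{k+1}-z^*)+W_k-W_{k+1}-J_{k+1}.
\end{align*}
The terms containing $\Theta$ add up to $T_{k+1}-T_k-\alpha_{k-1}e_k^T\Theta d_k$. By Young's inequality, every vector $z$ satisfies
\begin{align*}
\alpha_{k-1}|e_k^T\Theta z|\le\tfrac\sigma8\alpha_{k-1}^2\|z\|_2^2+J_k .
\end{align*}
Put $V_k=\Pi_k+W_k+J_k-T_k$. Taking $z=d_k$ shows that $\alpha_k\Ec_{k+1}\le V_k-V_{k+1}$. Taking $z=z_k-z^*$ shows that $V_k\ge0$.

By \eqref{eq_f1}, $V_0\le8\kappa^2\Gamma+2\chi\|\mu\|_2^2/\sigma$. Since $\sum_{k=0}^{\bar k-1}\alpha_k\ge\bar k^2/2$, summation and convexity give
\begin{align*}
f(\hat\ub)-f^*+\mu^Th(\hat\ub)\le\frac{16\kappa^2}{\bar k^2}\Gamma+\frac{4\chi}{\sigma\bar k^2}\|\mu\|_2^2 .
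\end{align*}
Choosing $\mu=\sigma\bar k^2[h(\hat\ub)]^+/(8\chi)$ gives \eqref{eq_boundII}.\cvd

\subsection{Proof of the lower bounds (Theorem~\ref{thm_lower})}\label{app_lower}

\subsubsection{The common plant}
Put $c=16\gamma\le1/32$. Subsystem $i$ has state $x^i=(a^i,v^i)\in\mathbb R^2$, input $u^i\in\Omega_i=[-\frac12,\frac12]$, and dynamics
\begin{align*}
a^i_{t+1}=0,\qquad v^i_{t+1}=\beta_iu^i_t-a^i_t .
\end{align*}
Here $\beta_i=1$, except for the ports defined below, which have $\beta_i=c$. Take $N=1$, $Q=I$, $R=I$, $K=0$, and $P$ with blocks $\mathrm{diag}(2,1)$.

The set $\Uc$ is given by $\|u\|_\infty\le1$ and by coupling rows in $u$. The set $\Xc$ is given by $\|a\|_\infty\le2$, $\|v\|_\infty\le4$, and by coupling rows in $v$. Each coupling row will have right-hand side $c/2$ and coefficients of $1$-norm at most $4$. Dividing these rows by $4$ gives the normalization of Section~\ref{sec_problem} with $\zeta=2\gamma$. Let $\Xf=\Xc\cap\{\|a\|_\infty\le c/16\}$. Then Assumption~\ref{asm_term} holds with $\nu=1$, and
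\begin{align}\label{eq_lbcost}
f(u,x)=\|x\|_2^2+\sum_i\big((u^i)^2+(\beta_iu^i-a^i)^2\big).
\end{align}
The values $\sigma=2$, $L=4$ and $E=6$ are valid. Each input will occur in at most six coupling rows, with coefficients of size at most one, so $\chi=2$ is valid too.

We use initial states with $v=0$ and $\|a\|_\infty\le2$, and the Slater vector $\bar\ub_0=0$. The box rows then hold for every $u\in\Omega$. At $u=0$, they and the coupling rows of $\Uc$ have slack at least $\gamma$.

Since $a_1=0$, every closed loop has total cost at least $\ell_0+\|x_1\|_2^2=f(u_0,x_0)$, and $x_1\in\Xc$ implies $x_1\in\Xf$. The first input $u$ of an accurate controller is therefore feasible for \eqref{eq_opt} and satisfies
\begin{align}\label{eq_acc}
f(u,x_0)-f_0^*\le\eps\Gamma,\qquad\Gamma=f(0,x_0)-f_0^* .
\end{align}

Some subsystems are called \emph{gates}. For a gate we write $s=\frac12-u\in[0,1]$. A \emph{priced} gate has $a=2$ and $\beta=1$, so its term in \eqref{eq_lbcost} is $2s+2s^2$ plus a constant.

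\subsubsection{The chain (part (b))}
Let $k=\lfloor1/(64c\sqrt\eps)\rfloor$, $n=4k$, and $\alpha=1/(2cn)$. Then $8\sqrt\eps\le\alpha\le\frac12$. The graph is a path $1,\dots,n$, with a priced gate $i'$ attached to each $i<n$. Subsystem $i$ owns the rows
\begin{align*}
\pm(u^i-u^{i+1})+cu^{i'}\le c/2,\qquad\text{that is,}\qquad|u^i-u^{i+1}|\le cs^{i'} .
\end{align*}
There are no coupling rows in $\Xc$. The path has states $a^i=\pm2\alpha$. Up to a term independent of $u$, the cost is
\begin{align*}
F(u)=2\sum_{i=1}^n(u^i-a^i/2)^2+\sum_{i<n}\big(2s^{i'}+2(s^{i'})^2\big)\ge0 .
\end{align*}
Thus $\Gamma\le F(0)\le2n$, and \eqref{eq_acc} allows an error of at most $2n\eps<n\alpha^2/8$.

Suppose an accurate controller uses $k$ rounds. If $a^i=2\alpha$ on the whole path, the optimal value of $F$ is $0$. Then some $i\le k$ has $u^i\ge\alpha/2$, since otherwise $F>n\alpha^2/8$. Likewise, if $a^i=-2\alpha$ on the whole path, some $l>3k$ has $u^l\le-\alpha/2$.

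Now give the first half of the path the state $2\alpha$, and the second half the state $-2\alpha$. Subsystems $i$ and $l$ see the same data as before, and return the same inputs. Feasibility forces the gate variables to sum to at least $\alpha/c$, so $F\ge2\alpha/c=4n\alpha^2$. But zero inputs on the path, with $s=0$ at all gates, are feasible and give $F=2n\alpha^2$. This contradicts \eqref{eq_acc}. Hence at least $k+1>2^{-10}\gamma^{-1}\eps^{-1/2}$ rounds are needed.

\subsubsection{The network of degree four (part (a))}
We construct many copies of a flow problem, which can be relaxed by opening gates that are shared among the copies. A single copy without a solution forces the gates to open. No gate can tell from nearby data whether such a copy is present.

\emph{Parameters.} By a theorem of Erd\H{o}s and Sachs \cite{ES63}, for every integer $l\ge3$ there is a $3$-regular graph with girth at least $l$ and at most $2^{l+1}$ vertices. Let $r_1=\lceil1/c\rceil$, and let $\Hc_0$ be such a graph for $l=2r_1+1$, with $n_0$ vertices. Define
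\begin{align*}
J=\Big\lceil\frac{n_0}{\eps^2}\Big\rceil,\quad D=\Big\lceil\log_2\frac{5J}\eps\Big\rceil,\quad\vartheta=(1-c)^{2D},\quad n_1=\Big\lfloor\frac\vartheta{12c\eps}\Big\rfloor,\quad\eta=\frac1{4n_1}.
\end{align*}
Then $D\le2/c+9+3\log_2(1/\eps)$. Since $1-c\ge4^{-c}$, we get $\vartheta\ge2^{-10}\eps^{12c}$. Hence $\vartheta/(12\eps)\ge2^{-14}\eps^{12c-1}\ge2$, and $n_1\ge2^{-15}\eps^{12c-1}/c\ge1/c$. It follows that
\begin{align}\label{eq_par}
\eta\le\frac c4,\qquad\frac{\vartheta\eta}c\ge3\eps,\qquad\frac{r_1n_1}2\ge2^{-24}\gamma^{-2}\eps^{-1+192\gamma}.
\end{align}

\emph{The network.} Replace each edge of $\Hc_0$ by a path of $n_1$ edges, and orient the edges arbitrarily. Call the result $\Hc$. Its $n$ vertices are \emph{sites}, and those that come from $\Hc_0$ are \emph{centers}.

At each site $\pi$, place a complete binary tree of gates of depth $D$. Select $J$ of its leaves as \emph{ports} $(\pi,1),\dots,(\pi,J)$. The other $W$ gates of the tree are priced, where $W\ge2^D\ge5J/\eps$. For each edge of $\Hc$ and each \emph{copy} $\iota\in\{1,\dots,J\}$, add a \emph{flow} subsystem with $a=0$. It is adjacent to the ports of copy $\iota$ at the two ends of the edge. The resulting graph $\Gc$ has degree at most four.

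For each ordered pair of adjacent gates, $\Uc$ has the row $u'-(1-c)u\le c/2$, that is, $s'\ge(1-c)s$. Any two gates of one tree therefore satisfy $s'\ge\vartheta s$.

Let $\mathrm{div}_\iota v(\pi)$ be the net outflow from $\pi$ when the edges carry the values $v$ of the flow subsystems of copy $\iota$. Port $(\pi,\iota)$ owns the row $v^{(\pi,\iota)}-\mathrm{div}_\iota v(\pi)\le c/2$ of $\Xc$. For the state $x_1$, this row reads
\begin{align}\label{eq_flow}
\mathrm{div}_\iota u(\pi)\ge-a^{(\pi,\iota)}-cs^{(\pi,\iota)} .
\end{align}
A port is \emph{on} if $a=-\eta$, and \emph{off} if $a=2$. For a port that is off, \eqref{eq_flow} holds for all $u\in\Omega$. Since $\eta\le c/4$, the vector $\bar\ub_0=0$ has margin $\gamma$ for every on/off pattern.

There are at most $\frac52nJ\le\frac12\eps nW$ ports and flow subsystems. The term of each in \eqref{eq_lbcost} varies by at most one over $\Omega_i$. Consequently $\Gamma\le\frac32nW+\frac12\eps nW\le2nW$.

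Suppose that an accurate controller uses $k\le r_1n_1/2$ rounds. Let $\bar s$ be the average of its outputs $s$ over all priced gates.

\emph{Patterns with small $\bar s$.} Suppose that for each copy a center is chosen, and that exactly the ports of that copy at distance less than $r_1n_1$ from it in $\Hc$ are on. By the girth condition, the paths of length $r_1n_1$ from the center form a tree. This tree contains all those sites and their incident edges.

On each edge from depth $l$ to depth $l+1$ of this tree, send the outward flow $\eta\,(n_1+1+(l\bmod n_1))\le\frac12$. Send zero on the other edges. Where a port is on, the net outflow is $\eta$ at sites of degree two and at least $2\eta$ at sites of degree three. So there is a feasible input with $s=0$ at all gates. Comparing with it in \eqref{eq_acc} gives $2nW\bar s\le\frac12\eps nW+2\eps nW$, and hence
\begin{align}\label{eq_good}
\bar s\le2\eps .
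\end{align}

\emph{Patterns with large $\bar s$.} Suppose instead that all ports of some copy $\iota$ are on. The net outflows sum to zero, so \eqref{eq_flow} gives $\sum_\pi s^{(\pi,\iota)}\ge n\eta/c$. By the rows of $\Uc$ and \eqref{eq_par},
\begin{align}\label{eq_bad}
\bar s\ge\vartheta\eta/c\ge3\eps .
\end{align}

\emph{Indistinguishability.} Let $\mathbb P_0$ be the distribution on patterns of the first kind in which the $J$ centers are independent and uniform. Let $\mathbb P_1$ be obtained from $\mathbb P_0$ by switching on all ports of one uniformly chosen copy.

Fix a priced gate at a site $\pi$. Its output depends only on the pattern at the sites within distance $k$ of $\pi$ in $\Hc$. We call this part of the pattern its view. Some center lies within distance $n_1/2$ of $\pi$, and $k+n_1/2<r_1n_1$. Under $\mathbb P_0$, each copy is therefore entirely on in the view with a probability $\bar p\ge1/n_0$, independently of the other copies. Let $Y$ be the number of such copies. It is binomial with parameters $J$ and $\bar p$.

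The law of the view under $\mathbb P_1$ has density $Y/(J\bar p)$ with respect to its law under $\mathbb P_0$. Since $|s-\frac12|\le\frac12$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\mathbb E_1s-\mathbb E_0s|=\Big|\mathbb E_0\Big[\Big(\frac Y{J\bar p}-1\Big)\Big(s-\frac12\Big)\Big]\Big|\le\frac1{2\sqrt{J\bar p}}\le\frac\eps2 .
\end{align*}
Averaging over the priced gates yields $\mathbb E_1\bar s\le\mathbb E_0\bar s+\eps/2$. This contradicts \eqref{eq_good} and \eqref{eq_bad}. Hence $k>r_1n_1/2$, and \eqref{eq_par} completes the proof.\cvd

\end{document}
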